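\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dist}{\mathsf{d}_R}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\title{Convergence rates and time-uniform error bounds\\
for moment filters with positive quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment filter of Zhao and Sarmavuori tracks the moments of degree less than $2N$ of the filtering distribution. Their theorem gives convergence at each fixed step, with no rate, provided that the Gram matrices stay positive definite. We bound the mean error of this filter when its quadrature weights are positive, for smooth, well-specified models with light-tailed signals. In one dimension this is the original algorithm. For dissipative diffusions with non-degenerate additive noise and suitably analytic drift and likelihood, the error is $O(\exp(-c\sqrt N))$ uniformly in time. For stable linear Gaussian models it is $O(\exp(-cN))$. Uniformity in time is proved under superlinear dissipation, or under a shape condition on the likelihood, or after adding a simple safeguard to the prediction step. Examples show that neither power of $N$ can be improved. We also give a planar linear Gaussian model on which the original signed quadrature breaks down for all large $N$.
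\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider the continuous-discrete state-space model
\begin{equation}
\label{eq:model}
\begin{split}
\mathrm{d}X(t)&=a(X(t))\dd t+b(X(t))\dd W(t),\\
X_0&\sim\pi_0,\\
Y_k\mid X_k&\sim g(\cdot\mid X_k),
\end{split}
\end{equation}
where $W$ is a Wiener process and $X_k:=X(k\tau)\in\R^d$ for a fixed $\tau>0$. Given the signal, the measurements $Y_k\in\R^{d_y}$ are independent, with a strictly positive density $g$ with respect to a $\sigma$-finite measure $\lambda$. Our general results use the stochastic differential equation (SDE) only through the transition kernel $K$ of $(X_k)$, so they also apply to discrete-time Markov chains. Throughout, the measurements are generated by the model.

Filtering is the computation of the law $\pi_k$ of $X_k$ given $Y_{1:k}$. With $g_k:=g(Y_k\mid\cdot)$ and $\mu(f):=\int f\dd\mu$, the recursion is
\[
\xi_k=\pi_{k-1}K,\qquad h_k=\xi_k(g_k),\qquad \pi_k=g_k\,\xi_k/h_k.
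\]
It rarely has a closed form. Gaussian approximations are cheap but have a fixed bias, and particle filters converge at the Monte Carlo rate. Zhao and Sarmavuori~\cite{ZS} proposed to propagate the moments $m_{k,\n}:=\pi_k(x^\n)$ of degree $|\n|\le 2N-1$, and to evaluate every integral by a quadrature built from those moments.

Their main result~\cite[Prop.~10]{ZS} is that, at each fixed $k$, the approximation converges weakly and in moments as $N\to\infty$, and that the approximate likelihood converges too. It assumes that the exact predictive and filtering laws are moment-determinate, that the initial quadrature converges, that all integrands are bounded continuous or polynomial, and that every Gram matrix met by the algorithm is positive definite. Their experiments show a fast decay of the error in $N$ and, in a linear model, an error that levels off in time. They leave open how large the error is, how it accumulates, and whether it stays bounded.

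\subsection{Contributions}
We answer these questions for the moment filter with positive quadrature weights. For $d=1$ this is the algorithm of~\cite{ZS}. For $d\ge2$ we replace its signed rule by any positive rule of the same degree. As in the theorem of~\cite{ZS}, transition moments and arithmetic are taken to be exact.

Two exponents determine the rate. Suppose that the $L^p$ norms of the signal grow at most like $p^\beta$, with $\beta<1$ (Assumption~\ref{as:mom}). Suppose also that the $j$-th derivative in $x$ of the law of $(Y_k,X_{k+1})$ given $X_k=x$ has total variation at most $(Bj^\sigma)^j$. Put
\begin{equation}
\label{eq:alpha}
\alpha:=\min\{1,(1-\beta)/\sigma\}.
\end{equation}
Then $\alpha=1$ for non-degenerate linear Gaussian models, and $\alpha=1/2$ for the analytic models of Proposition~\ref{prop:sde}. The error that we bound, defined in~\eqref{eq:err}, covers the moments (truncated at one), the likelihood, and a reconstruction of $\pi_k$ in total variation.

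\begin{enumerate}
\item \emph{Rate and accumulation} (Theorem~\ref{thm:finite}). At each step the mean error is $O(e^{-cN^\alpha})$. The conclusions of~\cite[Prop.~10]{ZS} follow, with no hypothesis on Gram matrices and no boundedness of the integrands. If $K$ contracts moments, the mean error is at most $Cke^{-cN^\alpha}$ for all $k$. This uses neither filter stability nor a uniform lower bound on the likelihood.

\item \emph{Uniformity in time} (Theorem~\ref{thm:uniform}). Let the signal also be sub-Gaussian, with a positive continuous transition density and a Harnack inequality. Then the factor $k$ disappears in three cases: when the moments of $K(x,\cdot)$ are bounded in $x$; when the likelihood is radially decreasing up to a controlled factor; or, with no further condition on the likelihood, when the prediction step is safeguarded.

\item \emph{Sharpness} (Proposition~\ref{prop:lower}). The values $\alpha=1$ and $\alpha=1/2$ are exact for explicit scalar models.

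\item \emph{Signed weights} (Proposition~\ref{prop:signed}). In a planar linear Gaussian model, the positive definiteness assumed in~\cite{ZS} fails after the first update, for every measurement and all large $N$. This is the reason for changing the rule when $d\ge2$.
\end{enumerate}

Both theorems also give bounds under finite smoothness. Our smoothness and moment-growth hypotheses are not required in~\cite{ZS}, but they concern only the model. We verify them for all three scalar models tested there, two of which lie outside the theorem of that paper.

\subsection{Structure}
Section~\ref{sec:quad} bounds the error of a positive quadrature. Section~\ref{sec:filter} defines the filter and proves the two theorems. Section~\ref{sec:examples} treats concrete models, the lower bounds, and the signed rule. Section~\ref{sec:conclusions} states the limitations, and Section~\ref{sec:related} compares the results with earlier work.

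\section{Positive quadrature with moments}
\label{sec:quad}
We write $|x|$ for the Euclidean norm, $|\n|$ for the degree of a multi-index, and $\|\mu\|$ for the total variation norm, so that probability measures have norm one. We set $|\mu|_p:=\mu(|x|^p)^{1/p}$. Derivatives $\nabla^jF$ carry the norm of multilinear maps.

A \emph{positive rule} of order $N\ge2$ for a probability measure $\mu$ is a finitely supported probability measure with the same moments as $\mu$ up to degree $2N-1$. For $d=1$, the Gauss rule is such a rule with at most $N$ nodes, and it is computed from the Hankel matrices of the moments~\cite{GW}. In any dimension, Tchakaloff's theorem~\cite{BT} gives a positive rule with at most
\[
M:=\binom{2N-1+d}{d}
\]
nodes whenever these moments are finite. The conditions on the nodes and weights are semialgebraic, so the rule can be selected as a Borel function of the moments.

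The next lemma is the only property of the rule that we need. It makes no assumption on the location of the nodes.

\begin{lemma}
\label{lem:quad}
There is a constant $c_d$, depending only on $d$, with the following property. Let $F$ be a $C^s$ map from $\R^d$ to a Banach space, $s\ge1$, with $\|\nabla^jF(x)\|\le B^j$ for all $x$ and $0\le j\le s$. Let $\mu,\nu$ be probability measures with the same moments up to an even degree $D\ge2$. Then, for $R>0$ and $|\n|\le D/2$,
\[
\Bigl\|\int x^\n F\dd(\mu-\nu)\Bigr\|
\le4R^{|\n|}\Bigl[\Bigl(\frac{c_dBR}{D}\Bigr)^s+e^{-D/2}\Bigr]
\Bigl[1+\Bigl(\frac{|\mu|_D}{R}\Bigr)^D\Bigr].
\]
\end{lemma}

\begin{proof}
Fix a Schwartz probability density $\phi$ whose Fourier transform has compact support, and a Schwartz function $\psi$ with $\phi*\psi=\phi$. Put $c_\phi:=\max\{\int|z|\phi(z)\dd z,\|\nabla\psi\|_{L^1}\}$. Since $\partial_v^m\phi=\phi*(\partial_v\psi)^{*m}$, we have $\|\partial_v^m\phi\|_{L^1}\le(c_\phi|v|)^m$. Set
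\[
c_d:=4e^2c_\phi^2,\qquad w:=\frac{2e^2c_\phi R}{D},\qquad
u:=c_\phi wB=\frac{c_dBR}{2D},\qquad n:=|\n|.
\]
Note that $|\nu|_D=|\mu|_D$, because $|x|^D$ is a polynomial. If $u>1/2$, the claim follows from $\|x^\n F(x)\|\le R^n(1+(|x|/R)^D)$. So let $u\le1/2$.

Define $TG(x):=\int G(x-wz)\phi(z)\dd z$. The function $(I-T)^jF$ is an average of $j$-fold differences of $F$, so $\|(I-T)^jF\|_\infty\le u^j$ for $j\le s$. Hence
\[
F=(I-T)^sF+TG,\qquad G:=\sum_{j<s}(I-T)^jF,\qquad\|G\|_\infty\le2.
\]
Let $m:=D-n\ge D/2$, and let $P$ be the Taylor polynomial of $TG$ at the origin, of degree $m-1$. Placing the derivatives on $\phi$ and using $m!\ge(m/e)^m$, we get
\[
\|TG(x)-P(x)\|\le\frac{2(c_\phi|x|/w)^m}{m!}\le2e^{-D/2}(|x|/R)^m.
\]
Therefore $\|x^\n(F-P)(x)\|\le2R^n(u^s+e^{-D/2})(1+(|x|/R)^D)$. The polynomial $x^\n P$ has degree less than $D$, so its integral against $\mu-\nu$ vanishes. Integrating the last bound against $\mu+\nu$ proves the lemma.
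\end{proof}

Positivity enters in the last line, where a single matched moment controls the tails of both measures.

\section{Filtering with positive rules}
\label{sec:filter}
We allow the prediction step to use a kernel $\wh K$ other than $K$. The \emph{plain filter} is the case $\wh K=K$, and the only other choice that we make is the safeguard in Section~\ref{sec:uniform}.

\begin{algorithm}[Moment filter of order $N$]
\label{alg}
Take a positive rule $\wh\pi_0$ for $\pi_0$. For $k=1,2,\dots$, do the following.
\begin{itemize}
\item \emph{Prediction.} Compute the moments of degree at most $2N-1$ of $\wh\xi_k:=\wh\pi_{k-1}\wh K$. Take a positive rule $q_k$ for $\wh\xi_k$.
\item \emph{Update.} Set $\wh h_k:=q_k(g_k)$, $\wh\pi_k:=g_k\,q_k/\wh h_k$, and $\wh m_{k,\n}:=\wh\pi_k(x^\n)$.
\end{itemize}
\end{algorithm}

The rule $q_k$ may be any Borel function of $Y_{1:k-1}$, and our constants do not depend on this choice. The update keeps the weights positive, so the algorithm is defined for all $k$ and $N$.

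Suppose that $d=1$, that Gauss rules are used, and that $\pi_0$ and all $K(x,\cdot)$ have infinite support. Then $q_k$ and $\wh\pi_k$ have exactly $N$ atoms. All the $N\times N$ Gram matrices are thus positive definite, and $\wh\pi_k$ is its own Gauss rule. The additional quadrature that~\cite[Alg.~2]{ZS} performs after each update changes nothing, and that algorithm coincides with the plain filter.

An atomic measure cannot approach a density in total variation. For that norm we use the reconstruction $\widetilde\pi_k:=g_k\wh\xi_k/\wh\xi_k(g_k)$, which is the likelihood times a finite mixture of transition laws. The error at step $k$ is
\begin{equation}
\label{eq:err}
\Err_{k,\n}:=\|\widetilde\pi_k-\pi_k\|+\bigl|\wh h_k/h_k-1\bigr|
+\min\bigl\{1,|\wh m_{k,\n}-m_{k,\n}|\bigr\}.
\end{equation}
As functions of $Y_k$, both $h_k$ and $\wh h_k$ are probability densities. Hence $\E[\Err_{k,\n}\mid Y_{1:k-1}]\le5$.

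\subsection{Computational complexity}
For $d=1$, a step takes $O(N^3)$ operations, $O(N^2)$ transition moments, and $N$ likelihood evaluations. For fixed $d\ge2$, a positive rule needs at most $M=O(N^d)$ nodes, against order $N^{d^2}$ for the Cartesian construction in~\cite{ZS}.

When the laws $K(x,\cdot)$ are Gaussian, such a rule is explicit. Apply a product Gauss--Hermite rule to each component of $\wh\xi_k$, and then remove nodes one at a time by Carath\'eodory's argument, as in recombination~\cite{LL}. This takes polynomially many operations in $N$.

If $\wh\xi_k$ merely has a density, its vector of non-constant moments is interior to the convex hull of the moment vectors of point masses. Otherwise a non-zero polynomial would vanish $\wh\xi_k$-almost everywhere. A linear program on a sufficiently large and fine grid then finds a rule. We do not bound the size of that grid.

\subsection{Convergence analysis}
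\label{sec:finite}
From now on, $D:=2N-2$. Unless stated otherwise, positive constants $C,c$ depend only on the model and may change from line to line.

\begin{assumption}
\label{as:mom}
There are $A\ge1$, $\rho\ge0$, and $\beta\in(0,1)$ such that, for all $p\ge2$ and $x\in\R^d$,
\[
|\pi_0|_p\le Ap^\beta,\qquad|K(x,\cdot)|_p\le\rho|x|+Ap^\beta.
\]
\end{assumption}

By Minkowski's inequality, every probability measure $\mu$ then satisfies
\begin{equation}
\label{eq:mink}
|\mu K|_p\le\rho|\mu|_p+Ap^\beta.
\end{equation}
We say that $K$ contracts moments if $\rho<1$. Next, regard
\[
\Psi(x):=g(y\mid x)\,\lambda(\mathrm{d}y)\,K(x,\mathrm{d}x')
\]
as a map from $\R^d$ to the Banach space of finite signed measures in $(y,x')$.

\begin{assumption}
\label{as:smooth}
There are numbers $B_s\in[1,\infty]$, $s\ge1$, with $B_1<\infty$, such that whenever $B_s<\infty$, the map $\Psi$ is $C^s$ and $\sup_x\|\nabla^j\Psi(x)\|\le B_s^j$ for $j\le s$.
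\end{assumption}

The marginals $x\mapsto K(x,\cdot)$ and $x\mapsto g(\cdot\mid x)\lambda$ inherit these bounds. Define
\[
\eps(R):=e^{-D/2}+\inf_{s\ge1}(c_dB_sR/D)^s.
\]
If $R=O(N^\beta)$ and $B_s<\infty$, then $\eps(R)=O(N^{-(1-\beta)s})$. The case of most interest is
\begin{equation}
\label{eq:gevrey}
B_s\le Bs^\sigma\quad\text{for all }s\ge1,\text{ with some }B,\sigma>0.
\end{equation}
For large $N$, the choice $s=\lfloor(D/(ec_dBR))^{1/\sigma}\rfloor$ gives $\eps(R)\le e^{-D/2}+e^{-s}$. With $\alpha$ as in~\eqref{eq:alpha}, it follows that
\begin{equation}
\label{eq:epsrate}
\eps(R)\le Ce^{-cN^\alpha}\quad\text{under~\eqref{eq:gevrey}, when }R=O(N^\beta).
\end{equation}

We use a standard fact about conditioning. If $\mathsf P=f(y)\lambda(\mathrm dy)\mu_y(\mathrm dx)$ and $\mathsf P'=f'(y)\lambda(\mathrm dy)\mu'_y(\mathrm dx)$ are two disintegrated probability measures, then
\begin{equation}
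\label{eq:cond}
\int|f-f'|\dd\lambda\le\|\mathsf P-\mathsf P'\|,\qquad
\int f(y)\|\mu_y-\mu'_y\|\,\lambda(\mathrm dy)\le2\|\mathsf P-\mathsf P'\|.
\end{equation}
The second bound follows from $f\|\mu_y-\mu_y'\|\le\|f\mu_y-f'\mu'_y\|+|f-f'|$. We also write
\[
\dist(\mu,\nu):=\|\mu-\nu\|+\mathbf 1\{|\nu|_D>R\}\in[0,3].
\]

Lemma~\ref{lem:quad} needs the $D$-th moment of $\wh\xi_k$, and a Bayes update can inflate this moment. The key step is to average over measurements drawn from the filter's own predictive densities $\wh h_k$. Under that law the update preserves every moment on average, and the quadrature preserves the $D$-th moment exactly.

\begin{lemma}
\label{lem:core}
Let Assumptions~\ref{as:mom} and~\ref{as:smooth} hold, and let $\wh K$ also satisfy~\eqref{eq:mink}. Start the model from $X_1\sim\mu$ and the filter from $\wh\xi_1=\nu$. Let $\ell\ge0$, $R$, and $\omega\ge0$ be such that, for all measurement values,
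\begin{align*}
\rho^i|\nu|_D+AD^\beta\sum_{0\le l<i}\rho^l&\le R/e&&(0\le i\le\ell),\\
\int\|K(x,\cdot)-\wh K(x,\cdot)\|\,q_i(\mathrm dx)&\le\omega&&(1\le i\le\ell).
\end{align*}
Then, with $\Delta:=\|\mu-\nu\|+\ell(8\eps(R)+\omega)$,
\[
\E\Bigl|\prod_{i=1}^\ell\frac{\wh h_i}{h_i}-1\Bigr|\le\Delta,\qquad
\E\,\dist(\xi_{\ell+1},\wh\xi_{\ell+1})\le3\Delta+e^{-D}.
\]
\end{lemma}

\begin{proof}
Define three measures in the variables $(y_{1:i-1},x)$:
\[
\mathsf P_i:=\xi_i(\mathrm dx)\prod_{l<i}h_l\lambda(\mathrm dy_l),\quad
\wh{\mathsf P}_i:=\wh\xi_i(\mathrm dx)\prod_{l<i}\wh h_l\lambda(\mathrm dy_l),\quad
\mathsf Q_i:=q_i(\mathrm dx)\prod_{l<i}\wh h_l\lambda(\mathrm dy_l).
\]
All are probability measures, since $\int\wh h_l\,\lambda(\mathrm dy_l)=1$. The first is the law of $(Y_{1:i-1},X_i)$. Let $\wh\E$ denote integration against $\prod_l\wh h_l\lambda(\mathrm dy_l)$.

View $\Psi$ as the Markov kernel that appends a measurement and moves the state, and define $\wh\Psi$ in the same way from $\wh K$. The identity $\wh h_i\wh\xi_{i+1}=\int q_i(\mathrm dx)g(y_i\mid x)\wh K(x,\cdot)$ and its exact counterpart give
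\[
\wh{\mathsf P}_{i+1}=\mathsf Q_i\wh\Psi,\qquad\mathsf P_{i+1}=\mathsf P_i\Psi.
\]
Thus the state marginal of $\wh{\mathsf P}_{i+1}$ is that of $\mathsf Q_i$ propagated by $\wh K$. Moreover, $\mathsf Q_i$ and $\wh{\mathsf P}_i$ give the same integral to $|x|^D$. Induction with~\eqref{eq:mink} yields
\begin{equation}
\label{eq:ownlaw}
\wh\E\,|\wh\xi_i|_D^D\le(R/e)^D,\qquad1\le i\le\ell+1.
\end{equation}

Now decompose
\[
\mathsf P_{i+1}-\wh{\mathsf P}_{i+1}
=(\mathsf P_i-\wh{\mathsf P}_i)\Psi+(\wh{\mathsf P}_i-\mathsf Q_i)\Psi+\mathsf Q_i(\Psi-\wh\Psi).
\]
The first term has norm at most $\|\mathsf P_i-\wh{\mathsf P}_i\|$, and the third at most $\omega$. The norm of the second is $\wh\E\|\int\Psi\dd(\wh\xi_i-q_i)\|$, which is at most $8\eps(R)$ by Lemma~\ref{lem:quad} and~\eqref{eq:ownlaw}. Hence $\|\mathsf P_{\ell+1}-\wh{\mathsf P}_{\ell+1}\|\le\Delta$.

By~\eqref{eq:cond}, this gives the first claim and $\E\|\xi_{\ell+1}-\wh\xi_{\ell+1}\|\le2\Delta$. Markov's inequality applied to~\eqref{eq:ownlaw}, followed by a change back to the true law, gives $\PP(|\wh\xi_{\ell+1}|_D>R)\le e^{-D}+\Delta$.
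\end{proof}

The second lemma passes from the predictive laws to the outputs of the filter.

\begin{lemma}
\label{lem:output}
Let Assumption~\ref{as:smooth} hold, and let $R\ge1$ satisfy $|\pi_0K^k|_D\le R/e$. With an absolute constant $C$,
\[
\E\,\Err_{k,\n}\le C(eR)^{|\n|}\bigl(\E\,\dist(\xi_k,\wh\xi_k)+\eps(R)\bigr),\qquad|\n|<N.
\]
\end{lemma}

\begin{proof}
Condition on $Y_{1:k-1}$. The conditional mean of $\Err_{k,\n}$ is at most $5$, and $\PP(|\xi_k|_D>R)\le e^{-D}$. So it suffices to treat the event on which $|\xi_k|_D\le R$ and $|\wh\xi_k|_D\le R$. By~\eqref{eq:cond}, the first term of~\eqref{eq:err} has conditional mean at most $2\|\xi_k-\wh\xi_k\|$.

Put $n:=|\n|$, $f(x):=x^\n/R^n$, and $\Delta:=\|\xi_k-\wh\xi_k\|+\eps(R)$. Regard $h_k$, $\wh h_k$, $I:=\xi_k(fg_k)$, and $\wh I:=q_k(fg_k)$ as functions of $Y_k$. Splitting at $|x|=eR$ gives $\int|f|\dd|\xi_k-\wh\xi_k|\le e^n\|\xi_k-\wh\xi_k\|+2e^{n-D}$. Together with Lemma~\ref{lem:quad} for $F(x)=g(\cdot\mid x)\lambda$, this shows that
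\[
\int|h_k-\wh h_k|\dd\lambda\le8\Delta,\qquad\int|I-\wh I|\dd\lambda\le10e^n\Delta.
\]
The first integral is the conditional mean of the second term of~\eqref{eq:err}.

For the third term, note that $\wh m_{k,\n}-m_{k,\n}=R^n(\wh I/\wh h_k-I/h_k)$. The event $\{\wh h_k<h_k/2\}$ has conditional probability at most $16\Delta$. The event $\{|I|>e^nh_k\}$ forces $|\pi_k|_D>eR$, which has conditional probability at most $e^{-D}$ because $\E[|\pi_k|_D^D\mid Y_{1:k-1}]=|\xi_k|_D^D$. Outside these two events,
\[
h_k\,\bigl|\wh I/\wh h_k-I/h_k\bigr|\le2|I-\wh I|+2e^n|h_k-\wh h_k|.
\]
Integration against $\lambda$ completes the proof.
\end{proof}

\begin{theorem}
\label{thm:finite}
Let Assumptions~\ref{as:mom} and~\ref{as:smooth} hold, and put $R_k:=eAD^\beta(1+\rho+\dots+\rho^{k+1})$. For $k\ge1$, $N\ge2$, and $|\n|<N$, the plain filter satisfies
\begin{equation}
\label{eq:finite}
\E\,\Err_{k,\n}\le Ck\,(eR_k)^{|\n|}\eps(R_k),\qquad
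\E\Bigl|\prod_{i=1}^k\frac{\wh h_i}{h_i}-1\Bigr|\le8(k+1)\,\eps(R_k),
\end{equation}
where $C$ is absolute. If~\eqref{eq:gevrey} also holds, then:
\begin{enumerate}
\item[(a)] both expectations are at most $C_\n\,k\,e^{-cN^\alpha}$, where $C_\n$ and $c$ are independent of $k$ if $\rho<1$, and may depend on $k$ otherwise;
\item[(b)] almost surely, for every $k\ge1$, we have $\wh h_k\to h_k$, and $\wh\pi_k\to\pi_k$ weakly and in all moments, as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\mu=\pi_0K$, $\nu=\wh\pi_0K$, and $R=R_k$. Then $|\nu|_D\le(1+\rho)AD^\beta$, and Lemma~\ref{lem:quad} gives $\|\mu-\nu\|\le8\eps(R_k)$. Lemma~\ref{lem:core} with $\omega=0$ and $\ell=k$ proves the second bound in~\eqref{eq:finite}. The same lemma with $\ell=k-1$, followed by Lemma~\ref{lem:output}, proves the first.

Part (a) follows from~\eqref{eq:epsrate}. When $\rho<1$, use that $\eps$ is non-decreasing and $R_k\le eAD^\beta/(1-\rho)$.

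By (a), $\sum_N\Err_{k,\n}<\infty$ almost surely, so the moments and the likelihoods converge. Since $\beta<1$, we have $\E e^{|X_k|}<\infty$. Almost surely, therefore, $\pi_k$ has an exponential moment and is determined by its moments. The method of moments for probability measures gives weak convergence.
\end{proof}

When $\rho<1$ and~\eqref{eq:gevrey} holds, an order $N$ proportional to $(\log T)^{1/\alpha}$ thus keeps the mean error small up to time $T$. This includes the relative error of the likelihood of the whole record.

\subsection{Uniformity in time}
\label{sec:uniform}
Over an unbounded horizon the filter eventually meets an extreme measurement, and it has to recover afterwards. We add the following conditions on the signal.

\begin{assumption}
\label{as:erg}
Assumption~\ref{as:mom} holds with $\rho<1$ and $\beta\le1/2$. The kernel $K$ has a jointly continuous and strictly positive Lebesgue density. There is $H\ge1$ such that, for all measurable $u\colon\R^d\to[0,1]$ and all $x,x'$,
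\begin{equation}
\label{eq:harnack}
(Ku(x))^2\le\exp\bigl(H(1+\rho^2|x|^2+\rho^2|x'|^2)\bigr)\,Ku(x').
\end{equation}
\end{assumption}

One of the three cases of the theorem uses a condition on the likelihood.

\begin{assumption}
\label{as:shape}
We can write $g(y\mid x)=g_0(y,|x-z(y)|)\,e^{v(y,x)}$ with measurable functions such that $g_0(y,\cdot)$ is non-increasing, $0\le v(y,x)\le\zeta(y)$, and
\[
Z:=\sup_x\int e^{2\zeta(y)}g(y\mid x)\lambda(\mathrm dy)<\infty,\qquad
\sup_{k\ge1}\sup_{p\ge2}p^{-\beta}\|z(Y_k)\|_{L^p}<\infty.
\]
\end{assumption}

For $\beta=1/2$ and $\rho<1$, this covers $Y_k=X_k+{}$isotropic Gaussian noise, with $z(y)=y$ and $\zeta=0$. It also covers any bounded sensor function in Gaussian noise, with $z=0$ and $\zeta(y)=C(1+|y|)$.

For other likelihoods we safeguard the prediction. Given $\eta\in[0,1]$ and $r>0$, let
\begin{equation}
\label{eq:safe}
K_\eta(x,\cdot):=(1-\eta)K(x,\cdot)+\eta K(0,\cdot),\qquad
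\wh K(x,\cdot):=\begin{cases}K_\eta(x,\cdot),&|x|\le r,\\K(0,\cdot),&|x|>r.\end{cases}
\end{equation}
In words, before each prediction we move to the origin all the weight outside a ball, and a fraction $\eta$ of the rest. This adds one node. By the \emph{$\eta$-model} we mean the model with $K_\eta$ in place of $K$. It satisfies Assumptions~\ref{as:mom} and~\ref{as:smooth} with the same constants. For the latter, note that its map $\Psi$ is the original one composed with a linear contraction.

We need two more lemmas. The first is a forgetting estimate for the exact filter. It uses the two-copy argument of Kleptsyna and Veretennikov~\cite{KV} and Douc, Fort, Moulines and Priouret~\cite{DFMP}, and we prove the form that we need.

\begin{lemma}
\label{lem:forget}
Let Assumption~\ref{as:erg} hold. In the $\eta$-model with $X_1\sim\mu$, let $\xi_{\ell+1}$ be the law of $X_{\ell+1}$ given $Y_{1:\ell}$, and let $\xi^x$ be its law given $Y_{1:\ell}$ and $X_1=x$. There are $C,c_0>0$, independent of $\eta$, $\mu$, and $\ell$, such that
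\[
\E\|\xi^{X_1}-\xi_{\ell+1}\|\le C(1+|\mu|_1)e^{-c_0\ell}.
\]
\end{lemma}

\begin{proof}
Put $\chi:=\log(2/(1+\rho))$ and $V(x):=V_0+|x|$, where $V_0+2A\le e^{\chi/16}V_0$. We have $K_\eta V\le V_0+2A+\rho|x|$. Hence there is a closed ball $\mathsf C$ centred at the origin such that
\[
K_\eta V\le\exp(\chi/16-\chi\mathbf 1_{\mathsf C^c})\,V.
\]
Let $T$ count the indices $i\le\ell+1$ with $X_i\notin\mathsf C$. Iteration gives $V_0\E e^{\chi T}\le e^{\chi(\ell+1)/16}\mu(V)$, so
\begin{equation}
\label{eq:visits}
\PP(T\ge\ell/8)\le C(1+|\mu|_1)e^{-\chi\ell/16}.
\end{equation}
On $\mathsf C\times\mathsf C$, the density $\kappa$ of $K_\eta$ lies between constants $0<\kappa_-<\kappa_+$ that do not depend on $\eta$.

Given $Y_{1:\ell}$, let $X'_{1:\ell+1}$ be a conditionally independent copy of $X_{1:\ell+1}$. Unconditionally, $X'$ has the law of $X$, so~\eqref{eq:visits} holds for it too. Let $J$ count the $i\le\ell$ for which $X_i,X_{i+1},X'_i,X'_{i+1}$ all lie in $\mathsf C$. If both paths have $T<\ell/8$, then $J\ge\ell/2$.

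Given also $X_1=x_1$ and $X_1'=x_1'$, the two remaining paths have density proportional to
\[
\prod_{i=1}^\ell\kappa(x_i,x_{i+1})\kappa(x_i',x_{i+1}')\prod_{i=2}^\ell g_i(x_i)g_i(x_i').
\]
Split the $i$-th factor of the first product as $s_i+r_i$, where $s_i:=\kappa_-^2\mathbf 1\{x_i,x_{i+1},x_i',x_{i+1}'\in\mathsf C\}$ and $r_i\ge0$. Expand the product according to the first index $i$ at which $s_i$ is chosen. Each such term is invariant under exchanging $x_{i+1:\ell+1}$ and $x'_{i+1:\ell+1}$, so it contributes equally to the two terminal marginals. The remaining term, which contains $\prod_ir_i$, is at most $(1-\kappa_-^2/\kappa_+^2)^J$ times the whole density. Consequently
\[
\E\|\xi^{X_1}-\xi^{X_1'}\|\le2\,\E(1-\kappa_-^2/\kappa_+^2)^J\le C(1+|\mu|_1)e^{-c_0\ell}.
\]
Finally, $\xi_{\ell+1}=\E[\xi^{X_1'}\mid Y_{1:\ell},X_1]$, and Jensen's inequality gives the claim.
\end{proof}

\begin{lemma}
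\label{lem:tails}
Let Assumption~\ref{as:mom} hold with $\rho<1$, and let Assumption~\ref{as:shape} hold. There are $A_1\ge1$ and $p_0\ge2$, independent of $N$, such that the plain filter satisfies $\E|\wh\pi_k|_p^p\le(A_1p^\beta)^p$ for all $k\ge0$ and all even $p\in[p_0,D]$.
\end{lemma}

\begin{proof}
Write $z_k:=z(Y_k)$ and $\zeta_k:=\zeta(Y_k)$, with $z_0=0$ and $\zeta_0=0$. A non-decreasing and a non-increasing function of $|x-z_k|$ have non-positive covariance under $q_k$. Therefore $\wh\pi_k(|x-z_k|^p)\le e^{\zeta_k}q_k(|x-z_k|^p)$. Since $|q_k|_p=|\wh\xi_k|_p$, we obtain
\[
|\wh\pi_k|_p\le e^{\zeta_k/p}\bigl(\rho|\wh\pi_{k-1}|_p+Ap^\beta+2|z_k|\bigr),
\]
and, by iteration,
\[
|\wh\pi_k|_p\le\sum_{i=0}^k\rho^{k-i}e^{(\zeta_i+\dots+\zeta_k)/p}\bigl(Ap^\beta+2|z_i|\bigr).
\]
By conditional independence of the measurements, the exponential factor has $L^{2p}$ norm at most $Z^{(k-i+1)/(2p)}$. The last factor has $L^{2p}$ norm at most $Cp^\beta$. Choose $p_0$ with $\rho Z^{1/(2p_0)}<1$, apply H\"older's inequality, and sum the series.
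\end{proof}

\begin{theorem}
\label{thm:uniform}
Let Assumptions~\ref{as:mom}, \ref{as:smooth}, and~\ref{as:erg} hold. Put
\[
r:=C_0D^\beta,\qquad R:=er,\qquad\delta:=\eps(R)+\Bigl(\frac{1+\rho}2\Bigr)^D.
\]
Consider any of the following cases:
\begin{enumerate}
\item[(i)] the filter is plain, $\rho=0$, and $C_0=2A$;
\item[(ii)] the filter is plain, Assumption~\ref{as:shape} holds, and $C_0=\max\{2A/(1-\rho),eA_1\}$;
\item[(iii)] the filter uses~\eqref{eq:safe} with $\eta=\min\{1,\sqrt\delta\}$, and $C_0=2A/(1-\rho)$.
\end{enumerate}
Then there are $C,\theta>0$, depending only on the model, such that for $N\ge2$ and $|\n|<N$,
\[
\sup_{k\ge1}\E\,\Err_{k,\n}\le C(eR)^{|\n|}\delta^\theta.
\]
In particular, if~\eqref{eq:gevrey} holds, then
\[
\sup_{k\ge1}\E\,\Err_{k,\n}\le C_\n\,e^{-cN^\alpha}.
\]
\end{theorem}

\begin{proof}
Since $\E\Err_{k,\n}\le5$, we may assume that $\delta$ is below a small constant of our choice. As $\delta\ge e^{-D/2}$, this makes $D$ large. In every case,
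\begin{equation}
\label{eq:ball}
\rho r+AD^\beta\le(1+\rho)r/2.
\end{equation}
Hence $|\pi_0K^k|_D\le r$ for all $k$, and the moment condition of Lemma~\ref{lem:core} holds for every $\ell$ once $|\nu|_D\le r$. By Lemma~\ref{lem:output} and~\eqref{eq:epsrate}, it suffices to prove that
\begin{equation}
\label{eq:goal}
\sup_k\E\,\dist(\xi_k,\wh\xi_k)\le C\delta^\theta.
\end{equation}

Put $\ell:=\lceil c_0^{-1}\log(R/\delta)\rceil$. Since $B_1<\infty$ and $\beta\le1/2$, we have $\delta\le CD^{-1/2}$ and $R\le C/\delta$. Thus $\ell\le C\log(1/\delta)$.

\emph{Step 1: the reference model.} Set $\eta=0$ in cases (i) and (ii). We apply Lemma~\ref{lem:core} to the $\eta$-model, whose quantities we mark by a superscript $\eta$. In cases (i) and (ii) we can take $\omega=0$. In case (iii), \eqref{eq:safe} and~\eqref{eq:ball} give $|q_i|_D=|\wh\xi_i|_D\le(1+\rho)r/2$ for all $i\ge1$ and all measurements. So $q_i(|x|>r)\le\delta$, and we can take $\omega=2\delta$.

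If the true model and the $\eta$-model have the same law of $X_1$, their laws of $(Y_{1:i},X_{i+1})$ differ by at most $2i\eta$ in norm. By~\eqref{eq:cond} and $\dist\le3$, every probability measure $\wh\xi$ that is a function of $Y_{1:i}$ satisfies
\begin{equation}
\label{eq:switch}
\E\,\dist(\xi_{i+1},\wh\xi)\le\E^\eta\dist(\xi^\eta_{i+1},\wh\xi)+10i\eta.
\end{equation}

\emph{Step 2: times $k\le\ell$.} Take $\mu=\pi_0K$ and $\nu=\wh\pi_0\wh K$. Then $|\nu|_D\le r$, and
\[
\|\mu-\nu\|\le8\eps(R)+2\eta+2\wh\pi_0(|x|>r)\le10\delta+2\eta.
\]
Lemma~\ref{lem:core} and~\eqref{eq:switch} give $\E\,\dist(\xi_k,\wh\xi_k)\le C\ell(\delta+\eta)\le C\delta^{1/4}$.

\emph{Step 3: a window of length $\ell$.} Let $k>\ell$ and $j:=k-\ell$. Condition on $Y_{1:j-1}$, so that $\wh\xi_k$ is a fixed function of $Y_{j:k-1}$. Let $\E_x^\eta$ refer to the $\eta$-model started from $X_j=x$, and let $\xi^{\eta,x}$ be its exact predictive law at time $k$. Define
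\[
u(x):=\tfrac13\,\E_x^\eta\,\dist(\xi^{\eta,x},\wh\xi_k)\in[0,1].
\]
In the true model, $X_j$ has conditional law $\xi_j$. Lemma~\ref{lem:forget} for that model, and~\eqref{eq:switch} for each starting point, give
\begin{equation}
\label{eq:true}
\E\bigl[\dist(\xi_k,\wh\xi_k)\mid Y_{1:j-1}\bigr]
\le C(1+|\xi_j|_1)e^{-c_0\ell}+3\xi_j(u)+10\ell\eta.
\end{equation}
Next, start the $\eta$-model from $X_j\sim\wh\xi_j$. If $|\wh\xi_j|_D\le r$, then Lemma~\ref{lem:forget} and Lemma~\ref{lem:core} with $\mu=\nu=\wh\xi_j$ give
\begin{equation}
\label{eq:approx}
3\wh\xi_j(u)\le C(1+r)e^{-c_0\ell}+30\ell\delta+e^{-D}\le C\delta^{3/4}.
\end{equation}
It remains to transfer this bound from $\wh\xi_j(u)$ to $\xi_j(u)$.

\emph{Step 4: the transfer.} Put $t:=\log(1/\delta)/(16H)$, so that $t\le D$. In cases (i) and (iii), let $G$ be the whole sample space. In case (ii), let
\[
G:=\bigl\{|\wh\pi_{j-1}|_D\le r,\ |\wh\pi_{j-1}|_2^2\le t/2\bigr\}.
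\]
On $G$ we have $|\wh\xi_j|_D\le r$, and there is a point $x'$ with
\[
\rho^2|x'|^2\le t,\qquad Ku(x')\le2\delta^{-1/2}\wh\xi_j(u).
\]
In case (i), take a node of $\wh\pi_{j-1}$ that minimises $Ku$. In case (ii), minimise over the nodes with $|x'|^2\le t$, which carry at least half of the weight. In case (iii), take $x'=0$ and use $\wh\xi_j\ge\sqrt\delta\,K(0,\cdot)$.

By~\eqref{eq:approx}, $Ku(x')\le C\delta^{1/4}$. Then~\eqref{eq:harnack} gives $Ku(x)\le Ce^{Ht}\delta^{1/8}=C\delta^{1/16}$ whenever $|x|^2\le t$. Since $\xi_j(u)=\pi_{j-1}(Ku)$,
\begin{equation}
\label{eq:transfer}
\E\,\xi_j(u)\le C\delta^{1/16}+\PP(|X_{j-1}|^2>t)+\PP(G^c).
\end{equation}

Suppose that a random variable $V\ge0$ has $\|V\|_{L^p}\le A_2\sqrt p$ for all even $p\in[p_0,D]$, with model constants $A_2\ge1$ and $p_0$. Let $p$ be the largest even integer not exceeding $t/(2e^2A_2^2)$. For small $\delta$ it lies in $[p_0,D]$, and Markov's inequality gives $\PP(V^2>t/2)\le e^{-p}\le C\delta^c$. This applies to $V=|X_{j-1}|$ by~\eqref{eq:mink}. In case (ii) it applies to $V=|\wh\pi_{j-1}|_2$ by Lemma~\ref{lem:tails}, which also gives $\PP(|\wh\pi_{j-1}|_D>r)\le e^{-D}$.

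The right side of~\eqref{eq:transfer} is therefore at most $C\delta^c$, uniformly in $j$. Take expectations in~\eqref{eq:true} and use $\E|\xi_j|_1=\E|X_j|\le C$. This proves~\eqref{eq:goal}.
\end{proof}

\section{Examples}
\label{sec:examples}
We now verify the assumptions for a class of SDEs and for the scalar models of~\cite[Sec.~4]{ZS}. We then prove the lower bounds and the failure of the signed rule.

\subsection{Diffusions with analytic coefficients}

\begin{proposition}
\label{prop:sde}
In~\eqref{eq:model}, let $b$ be a constant invertible matrix, and let $|\pi_0|_p\le C\sqrt p$ for $p\ge2$. Suppose that $a$ and all $g(y\mid\cdot)$ extend holomorphically to a strip $\mathbb S=\{w\in\mathbb C^d:|\operatorname{Im}w|<r_0\}$. Suppose also that, for some $L\ge0$,
\[
\operatorname{Re}\bigl(v^*\nabla a(w)v\bigr)\le L|v|^2\quad(w\in\mathbb S,\ v\in\mathbb C^d),\qquad
\sup_{w\in\mathbb S}\int|g(y\mid w)|\lambda(\mathrm dy)<\infty.
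\]
\begin{enumerate}
\item[(a)] Assumptions~\ref{as:mom} and~\ref{as:smooth} and~\eqref{eq:gevrey} hold with $\beta=1/2$ and $\sigma=1$. Thus $\alpha=1/2$.
\item[(b)] If $x^{\mathsf T}a(x)\le C-c|x|^\gamma$ on $\R^d$ for some $\gamma\ge2$, then Assumption~\ref{as:erg} holds too.
\item[(c)] If $\gamma>2$ in (b), we can take $\rho=0$. If moreover $|\pi_0|_p\le Cp^{1/\gamma}$, we can take $\beta=1/\gamma$, so that $\alpha=1-1/\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Moments.} The bound on $\nabla a$ gives $x^{\mathsf T}a(x)\le C+(L+1)|x|^2$. So the SDE has a unique global solution, with moments of all orders. Start it at $x$, and put $y(t):=\|X(t)\|_{L^p}^2$. It\^o's formula and H\"older's inequality give $\dot y\le Cp+2(L+1)y$, and hence Assumption~\ref{as:mom} with $\beta=1/2$.

Under (b), they give $\dot y\le Cp-2cy^{\gamma/2}$. For $\gamma=2$ this yields $\rho=e^{-c\tau}\in(0,1)$. For $\gamma>2$, we have $\dot y\le-cy^{\gamma/2}$ as long as $y\ge(Cp/c)^{2/\gamma}$. Therefore
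\begin{equation}
\label{eq:down}
y(t)\le C\bigl(p^{2/\gamma}+t^{-2/(\gamma-2)}\bigr)\quad\text{for every }x,
\end{equation}
which gives the moment bounds in (c).

\emph{Smoothness.} We use coupling by change of measure~\cite{ATW}, with a complex initial displacement. Let $z$ be either real, or complex with $|z|<r_1:=r_0e^{-L\tau}$. Solve, path by path on $[0,\tau)$,
\[
\dot U=a(X+U)-a(X)-\frac{U}{\tau-t},\qquad U(0)=z.
\]
The bound on $\nabla a$ gives $\frac{\mathrm d}{\mathrm dt}|U|^2\le2(L-(\tau-t)^{-1})|U|^2$, so $|U(t)|\le e^{Lt}(1-t/\tau)|z|$. Thus $X+U$ stays in $\mathbb S$, and $U(t)\to0$ as $t\to\tau$. The adapted process $v:=b^{-1}U/(\tau-t)$ satisfies $|v|\le C|z|$. Put
\[
\mathcal M(z):=\exp\Bigl(\int_0^\tau v^{\mathsf T}\mathrm dW-\frac12\int_0^\tau v^{\mathsf T}v\dd t\Bigr).
\]
Then $|\mathcal M(z)|^2$ is a mean-one stochastic exponential times $\exp\int_0^\tau|v|^2\dd t$, so $\E|\mathcal M(z)|^2\le e^{C|z|^2}$.

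For real $z$, the process $X+U$ starts at $x+z$ and solves the SDE driven by $W-\int v\dd t$. Girsanov's theorem gives, for bounded measurable $u$,
\begin{equation}
\label{eq:girsanov}
Ku(x+z)=\E\bigl[\mathcal M(z)\,u(X(\tau))\bigr].
\end{equation}
For $|z|<r_1$, the process $v$ is holomorphic in $z$ and uniformly bounded. By Cauchy's estimates, its local Taylor series converge uniformly over times and paths. Hence the exponent of $\mathcal M$ is holomorphic with values in $L^4$. The $L^2$ bound on $\mathcal M$ and the inequality $|e^{w'}-e^w-e^w(w'-w)|\le|w'-w|^2\max\{|e^w|,|e^{w'}|\}$ then show that $\mathcal M$ is holomorphic with values in $L^1$.

Cauchy's formula on a polydisc of radius $r_1/(2j)$ in $j$ unit directions, together with~\eqref{eq:girsanov}, gives $\|\nabla_x^jK(x,\cdot)\|\le(Cj)^j$ uniformly in $x$. Cauchy's formula and Fubini's theorem give the same bound for $x\mapsto g(\cdot\mid x)\lambda$. By Leibniz's rule, we can take $B_s=Cs$.

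\emph{Harnack inequality.} The Cauchy--Schwarz inequality in~\eqref{eq:girsanov} gives an inequality of Wang's type~\cite{Wang}:
\[
(Ku(x))^2\le e^{C|x-x'|^2}Ku(x'),\qquad0\le u\le1.
\]
This implies~\eqref{eq:harnack} when $\rho>0$. For $\gamma>2$, let $K'$ be the kernel over time $\tau/2$, which satisfies $K'u(z)\le e^{C|z-z'|^2}(K'u(z'))^{1/2}$. Integrate against $K'(x,\mathrm dz)K'(x',\mathrm dz')$ and use Cauchy--Schwarz again:
\[
(Ku(x))^2\le Ku(x')\iint e^{2C|z-z'|^2}K'(x,\mathrm dz)K'(x',\mathrm dz').
\]
By~\eqref{eq:down} and $1/\gamma<1/2$, the double integral is bounded in $x,x'$. So~\eqref{eq:harnack} holds with $\rho=0$.

Finally, an elliptic diffusion with smooth coefficients has a jointly smooth transition density~\cite{IK}. The strong maximum principle for the forward equation makes it strictly positive.
\end{proof}

\subsection{Linear Gaussian models}
\label{sec:linear}
Let $a(x)=Fx$, where all eigenvalues of $F$ have negative real parts. Let $b$ be constant and invertible, let $\pi_0$ be Gaussian, and let $Y_k$ be a linear function of $X_k$ plus non-degenerate Gaussian noise. We work in linear coordinates in which $x^{\mathsf T}Fx\le-c|x|^2$, so that Proposition~\ref{prop:sde}(b) applies.

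Here $\Psi(x)$ is a fixed non-degenerate Gaussian law $\mathcal N(0,\Sigma)$ translated linearly in $x$. Write that law as the $j$-fold convolution of $\mathcal N(0,\Sigma/j)$, and place one derivative on each factor. This gives $\|\nabla^j\Psi\|\le(C\sqrt j)^j$, so $\sigma=1/2$ and $\alpha=1$.

In every dimension, the plain filter thus has mean error at most $C_\n ke^{-cN}$, and the safeguarded filter at most $C_\n e^{-cN}$. For the Ornstein--Uhlenbeck model of~\cite[Sec.~4.1]{ZS}, Assumption~\ref{as:shape} holds with $z(y)=y$, so no safeguard is needed.

In that model the truncation in~\eqref{eq:err} can also be removed. For $V=|\wh m_{k,\n}-m_{k,\n}|$, we have
\[
\E V\le\E\min\{1,V\}+\|V\|_{L^2}\bigl(\E\min\{1,V\}\bigr)^{1/2},
\]
and Lemma~\ref{lem:tails} bounds $\|V\|_{L^2}$ uniformly in $k$ and in large $N$. Hence, for large $N$,
\[
\sup_{k\ge1}\E|\wh m_{k,\n}-m_{k,\n}|\le C_\n e^{-cN}.
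\]
This proves the boundedness in time observed in~\cite[Fig.~3]{ZS}. It also shows that the decay in $N$ is geometric, which is faster than the polynomial speed suggested there.

\subsection{Bene\v{s}--Bernoulli and double-well Poisson models}
The model of~\cite[Sec.~4.2]{ZS} has $a(x)=\tanh x$, $b=1$, a Gaussian mixture as initial law, and $g(1\mid x)=(1+e^{-x^3/5})^{-1}$. On a narrow strip, $a'$ is bounded. So is $g(1\mid\cdot)$, because $|\operatorname{Re}w^3|\to\infty$ along the strip and the denominator has no real zero. Proposition~\ref{prop:sde}(a) and Theorem~\ref{thm:finite} give the rate $e^{-c\sqrt N}$ at each fixed step. This signal is transient, and we claim no uniformity in time.

The model of~\cite[Sec.~4.3]{ZS} has the same $b$ and $\pi_0$, drift $a(x)=x-\theta_1x^3$, and Poisson measurements of intensity $\Lambda(x)=\log(1+e^{\theta_2x})$, where $\theta_1,\theta_2>0$. On the strip $|\operatorname{Im}w|<\pi/(2\theta_2)$,
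\[
\operatorname{Re}a'(w)\le1+3\theta_1(\operatorname{Im}w)^2,\qquad
\sum_{y\ge0}|g(y\mid w)|=e^{|\Lambda(w)|-\operatorname{Re}\Lambda(w)}\le e^\pi.
\]
The last bound holds because $|\Lambda'|\le\theta_2$ on the strip and $\Lambda>0$ on $\R$. Proposition~\ref{prop:sde}(c) applies with $\gamma=4$. By Theorem~\ref{thm:uniform}(i), the original algorithm has mean error $O(e^{-c\sqrt N})$ uniformly in time. If instead $|\pi_0|_p\le Cp^{1/4}$, as for the stationary law, the bound improves to $O(e^{-cN^{3/4}})$.

Neither model is covered by~\cite[Prop.~10]{ZS}. Indeed, $x\,g(y\mid x)$ is neither bounded nor polynomial for $y=1$ in the first model and for $y=0$ in the second.

\subsection{Lower bounds}

\begin{proposition}
\label{prop:lower}
Let $d=1$, $\mathrm dX=-X\dd t+\sqrt2\dd W$, and $\pi_0=\Gamma:=\mathcal N(0,1)$. Run the plain filter with Gauss rules and $N\ge2$.
\begin{enumerate}
\item[(a)] If $Y_k\mid X_k\sim\mathcal N(X_k,1)$, then
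\[
e^{-2N}\le\sup_k\E\,\Err_{k,0}\le Ce^{-cN}.
\]
\item[(b)] If $Y_k$ is Bernoulli with $g(1\mid x)=1/(2+2x^2)$, then
\[
\frac{e^{-4\sqrt N}}{2N+2}\le\sup_k\E\,\Err_{k,0}\le Ce^{-c\sqrt N}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:uniform}(ii), Section~\ref{sec:linear}, and Proposition~\ref{prop:sde}. In (b), Assumption~\ref{as:shape} holds with $z=0$, since $g(1\mid x)$ decreases in $|x|$ and $1/2\le g(0\mid x)\le1$.

The kernel $K$ preserves $\Gamma$ and maps polynomials to polynomials of the same degree. So $q_1$ is the Gauss rule of $\Gamma$. Its nodes $x_1,\dots,x_N$ are the zeros of the monic Hermite polynomial $\He_N$. By symmetry, $\He_N(x)^2=\prod_i(x^2-x_i^2)$. Interpolate a smooth function $\psi$ at $x_1^2,\dots,x_N^2$, counted with multiplicity. The interpolant has degree at most $2N-2$ in $x$, so
\begin{equation}
\label{eq:divided}
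\int\psi(x^2)\dd(\Gamma-q_1)=N!\int\psi[x_1^2,\dots,x_N^2,x^2]\,\Gamma_N(\mathrm dx).
\end{equation}
Here the bracket is a divided difference, and $\Gamma_N:=\He_N^2\,\Gamma/N!$ is a probability measure. The three-term recurrence gives $\Gamma_N(x^2)=2N+1$ and $\sum_ix_i^2=N(N-1)$.

(a) Take $\psi(u)=e^{-u/4}$. By the Hermite--Genocchi formula and Jensen's inequality, the modulus of~\eqref{eq:divided} is at least
\[
4^{-N}\exp\Bigl(-\frac{N(N-1)+2N+1}{4(N+1)}\Bigr)\ge4^{-N}e^{-(N+1)/4}.
\]
Since $\int e^{-y^2/2}g(y\mid x)\dd y=2^{-1/2}e^{-x^2/4}$, we get
\[
\E|\wh h_1/h_1-1|=\int|\wh h_1-h_1|\dd y\ge2^{-1/2}4^{-N}e^{-(N+1)/4}\ge e^{-2N}.
\]

(b) Take $\psi(u)=1/(1+u)$, so that $\E|\wh h_1/h_1-1|$ equals the modulus of~\eqref{eq:divided}. The divided difference is $(-1)^N/((1+x^2)|\He_N(\mathrm i)|^2)$. The numbers $t_n:=|\He_n(\mathrm i)|/\sqrt{n!}$ satisfy $t_0=t_1=1$ and $t_{n+1}\le t_n/\sqrt{n+1}+t_{n-1}$. Hence $t_N\le\prod_{n=1}^N(1+n^{-1/2})\le e^{2\sqrt N}$. By Jensen's inequality, the modulus of~\eqref{eq:divided} is at least $t_N^{-2}/(2N+2)$.
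\end{proof}

\subsection{Breakdown of the signed rule}
For $d=2$, the rule of~\cite[Alg.~1]{ZS} can be described as follows. Equip the polynomials of degree less than $N$ with the inner product defined by the moments. Let $J_i$ be multiplication by $x_{(i)}$, compressed to this space. The rule assigns to $f_1(x_{(1)})f_2(x_{(2)})$ the value $\langle f_1(J_1)1,f_2(J_2)1\rangle$. It is exact up to degree $2N-1$~\cite[Lem.~2]{ZS}.

\begin{proposition}
\label{prop:signed}
Let $v\in(0,1)$, and let $\Sigma$ be the $2\times2$ matrix with unit diagonal and off-diagonal entries $\sqrt{1-v}$. Consider
\[
\mathrm dX=-X\dd t+\sqrt2\,\Sigma^{1/2}\dd W,\qquad X_0\sim\mathcal N(0,\Sigma),\qquad
Y_k\mid X_k\sim\mathcal N(X_{k,(1)},v).
\]
If $v$ is below an absolute constant, then for every value $y$ of $Y_1$ and all $N\ge N_0(y,v)$, the Gram matrix produced by the first update of~\cite[Alg.~2]{ZS} has a negative eigenvalue.
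\end{proposition}

\begin{proof}
The transition moments are polynomials of the same degree, so the first predicted moments are exactly those of $\mathcal N(0,\Sigma)$. Under this law, $\He_N(x_{(i)})$ is orthogonal to all polynomials of degree less than $N$. Thus $\He_N(J_i)1=0$, and $f(J_i)1=(If)(x_{(i)})$, where $I$ is interpolation at the zeros of $\He_N$.

Let $q$ be the Gauss rule of $\mathcal N(0,1)$, and rescale the likelihood to $g(x)=e^{-(x-y)^2/(2v)}$. After the update, the marginal of the second coordinate is the signed measure
\[
\nu(f)=\E\bigl[Ig(X_{0,(1)})\,If(X_{0,(2)})\bigr]/q(g).
\]
It has mass one and is supported on the zeros of $\He_N$.

Let $P(x,\cdot):=\mathcal N(\sqrt{1-v}\,x,v)$ and $\mu:=(gq/q(g))P$. If $f$ is a polynomial of degree less than $N$, then $Ig\cdot Pf$ has degree at most $2N-2$, so $\nu(f)=q(g\,Pf)/q(g)=\mu(f)$. Let $D'$ be the largest even integer less than $N$. We have $\sup_x|x-y|^{D'}g(x)\le(vD')^{D'/2}$, and $q(g)\ge e^{-(1+y^2)/(2v)}$ by Jensen's inequality. Hence, for large $N$,
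\[
|\mu|_{D'}\le|y|+\sqrt{vD'}\bigl(e^{(1+y^2)/(2vD')}+1\bigr)\le3\sqrt{vN}.
\]

Suppose that the Gram matrix is positive semidefinite for infinitely many $N$. For these $N$, testing it on the Lagrange polynomials in $x_{(2)}$ shows that $\nu$ is a probability measure.

The function $\He_N(x)e^{-x^2/4}$ solves $f''+(N+\frac12-\frac{x^2}4)f=0$. By Sturm's comparison theorem, its zeros are at least $\pi/\sqrt{N+1/2}\ge2/\sqrt N$ apart. Let $U$ be the union of the open intervals of length $N^{-1/2}$ centred at the zeros. Then $U$ and $U+N^{-1/2}$ are disjoint. As $\mu$ is a mixture of normal laws of variance $v$, their $\mu$-measures differ by at most $(vN)^{-1/2}$. So $\mu(U)\le\frac12+o(1)$.

Choose a $C^1$ function $F\colon\R\to[0,1]$ that equals one at the zeros, vanishes outside $U$, and has $|F'|\le4\sqrt N$. Lemma~\ref{lem:quad} in dimension one, with $s=1$ and $R=3\sqrt{vN}$, gives
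\[
\tfrac12-o(1)\le\nu(F)-\mu(F)\le8\bigl(12c_1\sqrt v\,N/D'+e^{-D'/2}\bigr).
\]
In the limit, $1/2\le96c_1\sqrt v$, which is false for small $v$.
\end{proof}

On the same model, every positive rule gives geometric convergence, by Section~\ref{sec:linear}.

\section{Conclusions}
\label{sec:conclusions}
With positive weights, the error of the moment filter is controlled by the tails of the signal and the smoothness of the model. If the signal contracts moments, the mean error grows at most linearly in time. Under the conditions of Theorem~\ref{thm:uniform} it is bounded uniformly in time, with the same exponent $\alpha$. That exponent is optimal in the linear Gaussian case and in the analytic sub-Gaussian case.

Several limitations remain. We have not identified the best constant $c$ in $e^{-cN^\alpha}$, nor its dependence on the dimension. For $0<\rho<1$, we do not know whether the safeguard is needed when Assumption~\ref{as:shape} fails. The analysis leaves out rounding errors, approximate transition moments, and misspecified models. Proposition~\ref{prop:sde} requires additive noise, so it does not cover the prey--predator model of~\cite{ZS}.

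\section{Related works}
\label{sec:related}
The closest results are the theorem of Zhao and Sarmavuori~\cite{ZS} and the earlier work of Campillo~\cite{Campillo}. Building on Dawson's Gauss--Galerkin method, Campillo proves weak convergence of a scalar quadrature filter with bounded coefficients on a finite horizon. Neither theorem gives a rate. Kloeden and Shardlow~\cite{KS} give error estimates for repeated Gauss compression of scalar SDE laws, in a setting with no Bayes update. Positive moment-preserving compression is the recombination of Litterer and Lyons~\cite{LL}. Quantisation filters~\cite{PaPh} are also deterministic, with error bounds that are algebraic in the number of nodes.

For a single integral, rates of the kind obtained here are known. Root-exponential errors for Gauss--Hermite quadrature go back to Barrett~\cite{Barrett}, and our lower bounds use the classical interpolation remainder. Geometric accuracy of moment matching after Gaussian smoothing appears in Wu and Verd\'u~\cite{WV}, and is studied in detail by Ma, Wu and Yang~\cite{MWY}. Lemma~\ref{lem:quad} is a vector-valued estimate of this kind, proved by Jackson--Bernstein smoothing. The new point is that these rates survive arbitrarily many Bayes updates. The telescoping in Lemma~\ref{lem:core} is the usual perturbation bound for Markov chains. It works here because of the moment bound~\eqref{eq:ownlaw} under the filter's own law.

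Deriving time-uniform bounds from forgetting and local errors is a method of Del Moral and Guionnet~\cite{DMG} and Le~Gland and Oudjane~\cite{LGO}. For unbounded state spaces, see also~\cite{HC,CLM}. Our safeguard combines truncation with the defensive mixtures of importance sampling~\cite{Hesterberg}.

Two recent papers give general perturbation bounds. Gonz\'alez, Akyildiz, Crisan and M\'iguez~\cite{GACM} bound the mean total variation error caused by misspecified dynamics when the true transitions are uniformly contracting. Ornstein--Uhlenbeck kernels on $\R^d$ are not uniformly contracting in that norm. Del Moral and Gerber~\cite{DMGe} bound the global error by $C\Delta\log(1+1/\Delta)$, where $\Delta$ is the largest local error. Their bound is pathwise and allows unstable signals and misspecification, which ours does not. It relies on confinement by the likelihood and on a compatibility condition on the data. As they note, data generated by the model meet that condition only over finite horizons. Theorem~\ref{thm:uniform} treats such data over an infinite horizon, admits non-confining likelihoods, and includes the control of the local quadrature errors.

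\end{document}
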